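# Limit Distribution and Likelihood Ratio Inference for a Log-concave Distribution Function with Interval-censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the pointwise limit distribution of the maximum likelihood estimator of a log-concave distribution function from mixed-case interval-censored data, a problem left open by Chu, Ling and Yuan (2024). The number of inspections per subject need not be bounded, and consecutive inspections need not be separated. The rate is $(n\log n)^{2/5}$ where the density of consecutive inspection pairs is positive on the diagonal, and $n^{2/5}$ elsewhere. Both rates match a local minimax lower bound. We also prove that the likelihood ratio statistic for a value of the distribution function has a limit that depends on neither the event time distribution nor the inspection design. One critical value therefore gives tuning-free confidence intervals in both regimes. The results also hold for the maximum likelihood estimator of a concave distribution function.

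## 1 Introduction

In many follow-up studies one learns only between which two visits an event took place (Sun, 2006). Let $X_1,\dots,X_n$ be independent event times with distribution function $F_0$ on $(0,\infty)$. Subject $i$ is examined at times $T_{i1}<\dots<T_{i,m(i)}$. We record the interval $(L_i,R_i]$ between consecutive examinations that contains $X_i$, allowing $L_i=0$ and $R_i=\infty$. This is mixed-case interval censoring (Schick and Yu, 2000). A single inspection per subject gives current status data.

The theory of the unconstrained maximum likelihood estimator (MLE) depends strongly on the design. For current status data it has an $n^{1/3}$ limit law (Groeneboom and Wellner, 1992) and a pivotal likelihood ratio (Banerjee and Wellner, 2001). With repeated inspections, the likelihood couples the values of the distribution function at different times. Groeneboom (1996) found the limit law for two inspections separated by a fixed distance. Without separation, Groeneboom and Wellner (1992) conjectured a limit law at rate $(n\log n)^{1/3}$. Birgé (1999) attained this rate with a histogram, while Groeneboom (2025) lists the conjecture as open. Sen and Banerjee (2007) obtained pivotal intervals for mixed-case data from a pseudo-likelihood that ignores the coupling.

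A concavity constraint improves the rate. For current status data, Dümbgen et al. (2004) obtained the uniform rate $(n/\log n)^{2/5}$. For mixed-case data, Dümbgen et al. (2006) proved consistency of the MLE of a concave distribution function. Chu, Ling and Yuan (2024) introduced the MLE under the much weaker assumption that $\log F_0$ is concave, which we call the log-concave MLE. They proved its consistency and asked for its limit distribution and an inference procedure.

For directly observed data, limit theory under concavity is due to Groeneboom et al. (2001a,b) and Balabdaoui et al. (2009). Pivotal statistics were found by Doss and Wellner (2019) and Deng et al. (2023). Doss (2019) conjectured, and partly proved, that the likelihood ratio for a value of a concave regression function is asymptotically pivotal.

In this article, we answer the question of Chu, Ling and Yuan with two results:

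1. a limit law for the log-concave MLE and its density, with explicit constants, with or without separation;
2. a Wilks theorem for the full likelihood, with the same limit for all designs considered.

The main difficulty is the coupling. Without separation, the linearized score at $x$ contains the estimation error at $y$ with weight of order $1/|x-y|$. These weights have total mass of the same order as the diagonal term, so bounding absolute values is not enough. We show that local averages of the error satisfy an approximate differential equation in the averaging scale. This equation carries cancellation from large scales down to the distance between knots.

Several ingredients are borrowed. Treating off-diagonal terms through an integral equation follows Groeneboom (1996) and Geskus and Groeneboom (1999). The triangular perturbation in Lemma 7 goes back to the midpoint arguments of Mammen (1991) and Groeneboom et al. (2001b). Iterating a compactness lemma over scales is a device from elliptic regularity (Avellaneda and Lin, 1987). Groeneboom and Jongbloed (2015) used Lagrange multipliers for likelihood ratios under monotonicity.

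Section 2 states the limit law and Section 3 the Wilks theorem. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Limit distribution under log-concavity

### 2.1 Model and assumptions

The inspection vectors are i.i.d. and independent of the event times, with $m(i)\ge1$. All inspections lie in a bounded interval $\mathcal T=(t_-,t_+)$. Let $\mathcal C$ be the set of nondecreasing concave functions $\phi:\mathcal T\to[-\infty,0]$. We identify $\phi$ with $F=e^\phi$ and set $F(0)=0$, $F(\infty)=1$. The log-likelihood
$$l(\phi)=\sum_{i=1}^n\log\{F(R_i)-F(L_i)\}$$
is concave in $\phi$ (Chu, Ling and Yuan, 2024, Lemma 1). The log-concave MLE $\hat F_{lc}=e^{\hat\phi_{lc}}$ is given by its piecewise linear maximizer. Let $\hat f_{lc}$ be the right derivative of $\hat F_{lc}$.

With $T_{10}=0$ and $T_{1,m(1)+1}=\infty$, let
$$\nu=E\sum_{j=1}^{m(1)+1}\delta_{(T_{1,j-1},T_{1j})},\qquad M=E\,\frac1{m(1)}\sum_{j=1}^{m(1)}\delta_{T_{1j}}.$$
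We assume that the first and last inspections have densities $k_0$ and $k_\infty$. We also assume that $\nu$ has a density $k(x,y)$ on pairs $x<y$ in $\mathcal T$. Extend $k$ symmetrically, and extend all three densities by zero. The neighbours of an inspection at $x$ are described by the measure
$$\nu_x(dy)=k(x,y)\,dy+k_0(x)\delta_0(dy)+k_\infty(x)\delta_\infty(dy).$$
Fix $t_0\in\mathcal T$ and write $\phi_0=\log F_0$, $f_0=F_0'$.

**(A1)** $F_0$ is log-concave. On $\mathcal T$, $\phi_0$ is twice continuously differentiable, $\phi_0''<0$, and
$$|\phi_0(x)|+|\log(-\phi_0''(x))|\le C\{1+\log^2\operatorname{dist}(x,\partial\mathcal T)\}.$$

**(A2)** The density of $M$ is bounded away from zero on $\mathcal T$. The functions $k_0,k_\infty$ have bounded variation, and $k$ has uniformly bounded variation along straight lines.

**(A3)** $k$ is Lipschitz near $(t_0,t_0)$, and $\nu_x-\nu_{t_0}$ has total variation norm $O(|x-t_0|)$.

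The local information is $I_n=I(n^{-1/5})$, where
$$I(r)=\int_{|y-t_0|>r}\frac{\nu_{t_0}(dy)}{|F_0(y)-F_0(t_0)|}.$$
Put $\kappa=k(t_0,t_0)/f_0(t_0)$. If $\kappa=0$, then $I(r)=I(0)+O(r)$ with $0<I(0)<\infty$. If $\kappa>0$, then $I(r)=2\kappa\log(1/r)+O(1)$, so $I_n\sim\frac25\kappa\log n$.

### 2.2 The limit process

Let $W$ be a standard two-sided Brownian motion and $Y(s)=s^4-\int_0^sW$. Almost surely there is a unique function $H\ge Y$ with convex second derivative such that $\int(H-Y)\,dH'''=0$ (Groeneboom et al., 2001a, Theorem 2.1). It is called the invelope of $Y$. We embed it in a one-parameter family.

A *knot* of a concave function $v$ is a point with no neighbourhood on which $v$ is affine. A function $g$ is *admissible for* $v$ if it is continuous, piecewise linear and compactly supported, and its slope increases only at knots of $v$. For $\lambda\in\mathbb R$, a *$\lambda$-solution* is a concave function $v$ on $\mathbb R$ such that $v(s)+12s^2=O(|s|^{1/4})$ as $|s|\to\infty$ and
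$$\int g\,dW+\lambda g(0)\le\int g(s)\{v(s)+12s^2\}\,ds\quad\text{for all }g\text{ admissible for }v.\tag{1}$$
Here $\int g\,dW$ means $-\int g'W$.

**Lemma 1.** *For each $\lambda$ there is almost surely exactly one $\lambda$-solution $v_\lambda$, and $v_0=-H''$. Almost surely, $\xi(\lambda)=v_\lambda(0)$ is nondecreasing on the rationals and tends to $\pm\infty$ as $\lambda\to\pm\infty$.*

*Proof.* Given in Appendix A. ∎

### 2.3 Main results

Let $c_0=F_0(t_0)|\phi_0''(t_0)|/24$.

**Theorem 1.** *Under (A1)–(A3),*
$$\begin{pmatrix}(nI_n)^{2/5}\{\hat F_{lc}(t_0)-F_0(t_0)\}\\ (nI_n)^{1/5}\{\hat f_{lc}(t_0)-f_0(t_0)\}\end{pmatrix}\xrightarrow{d}-\begin{pmatrix}c_0^{1/5}H''(0)\\ c_0^{3/5}H'''(0)\end{pmatrix}.$$
*In particular, if $k(t_0,t_0)>0$, then*
$$(n\log n)^{2/5}\{\hat F_{lc}(t_0)-F_0(t_0)\}\xrightarrow{d}-\Big(\frac{5f_0(t_0)}{2k(t_0,t_0)}\Big)^{2/5}c_0^{1/5}H''(0).$$

*Proof.* Given in Appendix A. ∎

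**Theorem 2.** *Assume (A1)–(A3). For every $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde F_n}\ \sup_F\ P_F\{(nI_n)^{2/5}|\tilde F_n-F(t_0)|\ge c\}\ge\tfrac14.$$
*The infimum is over all estimators. The supremum is over log-concave distribution functions with $|\phi-\phi_0|+|\phi''-\phi_0''|\le\delta$ on $\mathcal T$.*

*Proof.* Given in Appendix A. ∎

## 3 Likelihood ratio inference

To use Theorem 1 directly, one must estimate $\phi_0''(t_0)$ and $I_n$. The likelihood ratio avoids both. For $0<y<1$, define
$$\Lambda_n(y)=2\Big[l(\hat\phi_{lc})-\sup\{l(\phi):\phi\in\mathcal C,\ \phi(t_0)=\log y\}\Big].$$
Once $t_0$ is added to the observed time points, the supremum is a finite-dimensional concave program with linear constraints.

Extend $\xi$ monotonically from the rationals to $\mathbb R$, and put
$$\mathbb D=-2\inf_{\lambda\in\mathbb R}\int_0^\lambda\xi(\mu)\,d\mu.$$
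This variable depends only on $W$, and it is finite by Lemma 1.

**Theorem 3.** *Under (A1)–(A3), $\Lambda_n(F_0(t_0))\xrightarrow{d}\mathbb D$, and $P(\mathbb D>0)>0$. For $d>0$, the set $\{y:\Lambda_n(y)\le d\}$ is an interval of length $O_p((nI_n)^{-2/5})$. If $d$ is a continuity point of the law of $\mathbb D$, the probability that this interval covers $F_0(t_0)$ tends to $P(\mathbb D\le d)$.*

*Proof.* Given in Appendix B. ∎

Fixing $y$ and varying $t_0$ gives a confidence set for the $y$-quantile with the same critical value.

**Remark.** Suppose in addition that $F_0$ is concave, with $F_0''<0$ on $\mathcal T$, and that $|\log(-F_0'')|$ satisfies the bound in (A1). Then Theorems 1 and 3 also hold for the concave MLE of Dümbgen et al. (2006) and its likelihood ratio, with $c_0=|F_0''(t_0)|/24$. Appendix B lists the changes to the proof.

## 4 Examples

Condition (A1) holds for the exponential, Weibull, log-logistic and log-normal families, including their truncations to $[0,t_+]$. The density may vanish or be unbounded at the origin.

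**Current status data.** Here $k=0$, and $k_0=k_\infty$ is the inspection density. Thus $I(0)=k_0(t_0)/[F_0(t_0)\{1-F_0(t_0)\}]$.

**Poisson visits.** Let the visits form a Poisson process, conditioned to be nonempty, whose intensity on $\mathcal T$ is Lipschitz and bounded away from zero. Then (A2) and (A3) hold, and the rate is $(n\log n)^{2/5}$ at every $t_0$.

**The design of Chu, Ling and Yuan.** Their simulations draw the first inspection uniformly on $(0,1)$ and the second uniformly between the first and $2$. Then $k(x,y)=\mathbb 1(x<1)/(2-x)$ for $x<y<2$. Condition (A2) holds, and (A3) holds for $t_0\ne1$. Both regimes occur: the rate is $(n\log n)^{2/5}$ on $(0,1)$ and $n^{2/5}$ on $(1,2)$.

From $n=1000$ to $n=10000$, these rates correspond to error reductions by factors $2.82$ and $2.51$. As an informal check, the mean absolute errors in their Table 1 fall by factors $2.78$, $2.74$ and $2.57$.

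## 5 Discussion

The log-concave MLE extracts the additional information in closely spaced inspections without any tuning, and its likelihood ratio needs no adjustment for the design. Quantiles of $\mathbb D$ can therefore be approximated by simulation under any one model satisfying (A1)–(A3).

We have not tabulated $\mathbb D$ or proved that it has no atoms. Any continuity point $d$ with $P(\mathbb D\le d)\ge1-\alpha$ gives asymptotic coverage at least $1-\alpha$. The results are pointwise in $F_0$ and $t_0$. They do not cover vanishing curvature, unbounded inspection windows or inspections on a grid. When $\kappa>0$, our remainder bounds decay only logarithmically.

## A Appendix: Proofs for Section 2

### A.1 Conventions

Positive constants $C,c$ may depend on $F_0$, the design, $t_0$ and a fixed $\lambda$. We take $n$ large, and use outer expectations where needed. "W.h.p." means with probability tending to one. We write $A\prec B$ if $A\le n^{o(1)}B$, with a deterministic factor that is uniform in all free variables.

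The total variation $TV(\psi)$ is taken over $\mathbb R$, after extension by zero. Fix a smooth even probability density $K$ supported on $[-1,1]$, and let $K_r=K(\cdot/r)/r$. Put
$$a=|\phi_0''(t_0)|/24,\qquad b=(c_0^2nI_n)^{-1/5},\qquad \eta=\exp\{-(\log n)^{4/9}\},\qquad r_0=\eta^{1/4}.$$

Let $D$ and $D'$ consist of the points of $\mathcal T$ at distance at least $\eta$ and $\eta/2$ from $\partial\mathcal T$. By (A1), the functions $F_0$, $1-F_0$, $f_0$, $-\phi_0''$ and their reciprocals are $\prec1$ at distance at least $c\eta$ from $\partial\mathcal T$. For this, bound $\phi_0'$ above by a difference quotient of $\phi_0$ and below by an integral of $-\phi_0''$.

For $F=e^\phi$ in $\mathcal C$, write $f=F'$, $e=F-F_0$ and $\varepsilon=\phi-\phi_0$. For a pair $x<y$, put $\Delta h=h(y)-h(x)$, $p_F=\Delta F$ and $p_0=\Delta F_0$. Extend $p_F$ and $p_0$ symmetrically. The observations $(L_i,R_i)$ have law $P=p_0\nu$ and empirical measure $P_n$. Define
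$$w=k/p_0,\qquad \mathcal Lh(x)=\int\frac{h(x)-h(y)}{p_0(x,y)}\,\nu_x(dy).$$

We use three elementary facts about a concave function $v$.

**(F1)** If $|\chi''|\le A$ and $|v-\chi|\le\mu$ on $[x-r,x+r]$, then $|v'(x)-\chi'(x)|\le2\mu/r+Ar$.

**(F2)** If $v$ is affine on an interval of length $r$ on which $\chi+As^2/2$ is concave and $|v-\chi|\le\mu$, then $Ar^2\le16\mu$.

**(F3)** Suppose concave functions $v_i$ converge locally uniformly to $v$, and $g$ is admissible for $v$. Then $g$ is a uniform limit of functions $g_i$ admissible for $v_i$, with convergent break points and bounded $TV(g_i')$.

The first two follow by comparing chords. For (F3), each knot of $v$ is a limit of knots of $v_i$. Move the points where $g'$ increases to these knots, keeping the values of $g$.

### A.2 Preliminary rates

Let $\delta_n=n^{-2/5}\log n$.

**Lemma 2.** *For any sequence $\delta\ge\delta_n$, w.h.p. every $\phi\in\mathcal C$ with $l(\phi)-l(\phi_0)\ge-cn\delta^2$ satisfies $\|e\|_{L^2(\mathcal T)}\le C\delta$.*

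*Proof.* Let $d_H=\|\sqrt{p_F}-\sqrt{p_0}\|_{L^2(\nu)}$. Conditionally on the inspection times, the Hellinger distance dominates the total variation distance, and hence $\max_j|e(T_{1j})|$. Therefore $d_H^2\ge\int e^2\,dM\ge c\|e\|_2^2$.

Let $N_{[\,]}$ be the Hellinger bracketing numbers of $\{p_F\}$. Theorem 1 of Wong and Shen (1995) applies whenever $\int_0^{C\delta}\sqrt{\log N_{[\,]}}\le c\sqrt n\,\delta^2$. It states that, outside an event of probability $4\exp(-cn\delta^2)$, $d_H\ge\delta$ implies $l(\phi)-l(\phi_0)<-cn\delta^2$. So it suffices to prove, for small $\delta$,
$$\log N_{[\,]}(\delta)\le C\delta^{-1/2}\log^{9/4}(1/\delta).\tag{2}$$

Take a large integer $q$ and put $\vartheta=q^{-6}$. Fix levels spaced at most $1/q$ apart, running from $\log\vartheta$ to $-\log\vartheta$. Cut $\mathcal T$ at its endpoints, at $q$ equally spaced points, and wherever one of the monotone functions $\phi$ and $\log\phi'$ passes a level. Replace each of these $O(q\log q)$ cuts by the nearest points of $\vartheta\mathbb Z$ strictly on either side. Each resulting cell can be given one of three types.

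- *Bad:* it touches an original cut, or $F\ge\vartheta$ and $\phi'\ge1/\vartheta$ on it. These cells have total length $O(\vartheta q\log q)$.
- *Light:* $F\le\vartheta$ or $\phi'\le\vartheta$ on it. Its $F$-mass is $O(\vartheta)$.
- *Regular:* its length and mass are $O(1/q)$, and $f$ varies on it by a factor at most $\exp(2/q)$.

Record the cells, their types, and the values of $F$ at their endpoints to precision $\vartheta$. There are at most $\exp(Cq\log^2q)$ records. Fix a representative $G$ of one record. For a pair $x<y$, let $m_x$ be the $G$-mass of the part of $(x,y]$ in the cell of $x$ if that cell is regular, and zero otherwise. Define $m_y$ likewise. If $F$ has the same record and neither endpoint is in a bad cell, then
$$|p_F-p_G|\le\beta:=C(m_x+m_y)/q+C\vartheta.$$
Use the bracket $[(p_G-\beta)_+,p_G+\beta]$ on these pairs and $[0,1]$ on the others. Its squared Hellinger size is at most
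$$Cq^{-2}\int\frac{m_x^2+m_y^2}{p_G+\vartheta}\,d\nu+C\vartheta q\log q.$$

For fixed $y$, let $\mu_1,\mu_2,\dots$ be the $G$-masses of the cells met on moving left from $y$, the first being truncated at $y$. Since $m^2/(m+t)$ increases in $m$,
$$\int_{x<y}\frac{m_x^2}{p_G+\vartheta}\,dx\le\frac C{q^2}\sum_j\frac{\mu_j}{\vartheta+\mu_1+\dots+\mu_j}\le\frac{C\log q}{q^2}.$$
The term $m_y$ is symmetric, and the densities of $\nu$ are bounded. Thus the bracket has size at most $Cq^{-2}\sqrt{\log q}$, which proves (2). ∎

Let $\mathcal N=\{F\in\mathcal C:\|e\|_2\le C\delta_n\}$ and $\theta=p_0/p_F-1$.

**Lemma 3.** *The following hold uniformly over $F\in\mathcal N$.*

*(a) On $D'$, $|\varepsilon|\le n^{-2/7}$ and $|f/f_0-1|\le n^{-1/7}$, and every interval of length $n^{-1/7}$ contains a knot of $\phi$.*

*(b) For $x\in D$, $p_F/p_0$ and $p_0/p_F$ are $\prec1$, and $\int\theta(x,y)^2\nu_x(dy)\prec n^{-3/7}$.*

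*(c) $\|\mathcal Le\|_{L^2(D)}\prec n^{-2/5}$.*

*Proof.* Suppose $\|e\|_2\le r^{5/2}$ with $r\le n^{-1/10}$. Every interval of length $r$ contains a point where $|e|\le r^2$. For $x$ at distance at least $\eta/3$ from $\partial\mathcal T$, choose such points in $[x-4r,x-3r]$, $[x-2r,x-r]$ and $[x+r,x+2r]$. The value $\phi(x)$ lies above the chord through the last two and below the line through the first two. Hence
$$|\varepsilon(x)|\prec r^2.\tag{3}$$
Taking $r=(C\delta_n)^{2/5}\prec n^{-4/25}$ and using (F1) and (F2) proves (a).

Let $x\in D$. For $y\in D'$, part (a) gives $|\theta|\prec\min(n^{-1/7},n^{-2/7}/|x-y|)$. For all other $y$, including $0$ and $\infty$, part (a) and monotonicity give $1/p_F\prec1$ and $1/p_0\prec1$. There $|\theta|\prec|e(x)|+|e(y)|$. Integration proves (b).

The range $|x-y|\le1/n$ contributes $O(1/n)$ to $\mathcal Le(x)$. The remainder is
$$\prec|e(x)|+\int_{y\in\mathcal T,\ |x-y|>1/n}\frac{|e(y)|}{|x-y|}\,dy.$$
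Young's inequality gives (c). ∎

**Tilted estimators.** Fix $\lambda$ and put $\lambda_n=\lambda/(ab^2)$. Let $\hat\phi_\lambda$ be a piecewise linear maximizer of $l(\phi)+\lambda_n\phi(t_0)$ over $\mathcal C$, equal to $\hat\phi_{lc}$ when $\lambda=0$.

W.h.p. at least $cn$ observations have $R_i\le t_0$, so that $l(\phi)\le cn\phi(t_0)$. Since $|\lambda_n|\prec n^{2/5}$, the objective tends to $-\infty$ as $F(t_0)\to0$, and we give it that value at $F(t_0)=0$. A maximizer exists by compactness of the values of $F$ at $t_0$ and the observed times, followed by linear interpolation of $\phi$.

Also $l(\phi_0)\ge-Cn$ w.h.p., so $\hat\phi_\lambda(t_0)\ge-C$. Apply Lemma 2 to
$$l(\hat\phi_\lambda)-l(\phi_0)\ge-|\lambda_n\varepsilon(t_0)|.$$
This first gives $\|e\|_2\prec n^{-3/10}$. By (3), $|\lambda_n\varepsilon(t_0)|\prec n^{4/25}$. A second application shows that $\hat F_\lambda=\exp\hat\phi_\lambda$ lies in $\mathcal N$ w.h.p.

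### A.3 Linearization of the score

Let $\mathcal H_r$ consist of the Lipschitz functions $h$ that are supported on a subinterval of $D$ of length at most $r$ and satisfy $TV(h')\le1/r$. Then $|h|\le1$, and $\mathcal H_r\subset2\mathcal H_{r'}$ for $r\le r'\le2r$. Put
$$Z_n(h)=P_n(\Delta h/p_0).$$
This has mean zero, because $\int\Delta h\,d\nu=0$ by telescoping. Define
$$N(r,\rho)=\frac1{I_nr^3}\sup\{|Z_n(h)|:h\in\mathcal H_r,\ \operatorname{supp}h\subset[t_0-\rho,t_0+\rho]\}.$$

**Lemma 4.** *(a) For $b\le r\le\rho\le1/\log n$,*
$$EN(r,\rho)\le C(b/r)^{5/2}\sqrt{\log(2\rho/r)}.$$
*Moreover, $E\sup_{h\in\mathcal H_{|\mathcal T|}}|Z_n(h)|\prec n^{-1/2}$.*

*(b) W.h.p., for all $F\in\mathcal N$, $b\le r\le|\mathcal T|$ and $h\in\mathcal H_r$,*
$$\Big|P_n(\Delta h/p_F)-Z_n(h)+\int h\,\mathcal Le\Big|\le rn^{-0.42}.$$

*Proof.* We use Lemma 3.4.2 of van der Vaart and Wellner (1996). For a class bounded by $B$, with $L^2(P)$ norms below $\sigma$, it gives
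$$E\sup_\psi|(P_n-P)\psi|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2B}{\sigma^2n}\Big),\qquad\mathcal J=\int_0^\sigma\sqrt{1+\log N_{[\,]}(\delta,L^2(P))}\,d\delta.\tag{4}$$

Call a class *$A$-tame* if it is bounded by $A$ and has $L^2(Q)$ bracketing entropy at most $A/\delta$ for every probability measure $Q$. Monotone functions with values in $[0,1]$ are $C$-tame (ibid., Theorem 2.7.5). So are functions $\psi$ with $TV(\psi)\le1$. Their averages $(y-x)^{-1}\int_x^y\psi$ are also $C$-tame: bracket $\psi$ under the law of a uniform point of $[x,y]$, and apply Jensen's inequality. Sums, products, multiplication by fixed bounded functions, and reciprocals of functions bounded below by $1/A$ preserve tameness, with constants polynomial in $A$.

For an interval $J\subset D$ of length at most $2r$, put
$$E_J=\min\{1,|x-y|/r\}\,\mathbb 1(x\in J\text{ or }y\in J)/p_0.$$
If $h\in\mathcal H_r$ is supported in $J$, then $\Delta h/p_0$ is $E_J$ times a member of a $C$-tame class. The multiplier is the average of $rh'$ when $y-x\le r$, and $\Delta h$ otherwise. We have $E_J\prec1/r$ and $PE_J^2\prec r$. For $|x-t_0|\le C/\log n$, (A3) gives the sharper bound
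$$\int\frac{\min\{1,|x-y|/r\}}{p_0}\,\nu_x(dy)\le C\{1+(\kappa+|x-t_0|)\log n\}\le CI_n.\tag{5}$$

The supports in $N(r,\rho)$ are covered by $O(\rho/r)$ intervals $J$. So (4) applies with $\sigma^2=CrI_n$ and $\mathcal J\le C\sigma\sqrt{\log(2\rho/r)}$. Its second term is negligible because $r\ge b$. This proves the first part of (a). Taking $J=D$ proves the second.

For (b), use $\theta=-\Delta e/p_0+\theta^2p_F/p_0$ and $\int(\Delta h\,\Delta e/p_0)\,d\nu=\int h\,\mathcal Le$. The expression to be bounded equals
$$\int\Delta h\,\theta^2\frac{p_F}{p_0}\,d\nu+(P_n-P)\frac{\theta\,\Delta h}{p_0}.$$
The first term is $\prec rn^{-3/7}$ by Lemma 3(b).

On pairs with an endpoint in $D$, the functions $\theta$ form an $n^{o(1)}$-tame class. Indeed, when both endpoints are in $D'$, $p_F/(y-x)$ is an average of $f=F\phi'$, whose variation and reciprocal on $D'$ are $\prec1$. On the other pairs, $1/p_F\prec1$.

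The bounds in the proof of Lemma 3 give $P(\theta E_J)^2\prec rn^{-2/7}$. Apply (4) with $\sigma=r^{1/2}n^{-1/7+o(1)}$ and $\mathcal J\prec r^{1/2}n^{-1/14}$. The expected supremum of the second term is
$$\prec r^{1/2}n^{-4/7}+r^{-1}n^{-6/7}\prec rn^{-0.45}.$$
Markov's inequality and a union over dyadic $r$ prove (b). ∎

From now on $F=\hat F_\lambda$, and knots are those of $\hat\phi_\lambda$. If $g$ is admissible and supported in $D$, then $\hat\phi_\lambda+tg\in\mathcal C$ for small $t>0$. Differentiating the objective gives $nP_n\{\Delta(Fg)/p_F\}+\lambda_ng(t_0)\le0$. Hence, w.h.p., whenever also $Fg\in A\mathcal H_r$ with $b\le r\le|\mathcal T|$,
$$\int Fg\,\mathcal Le\ge Z_n(Fg)+\frac{\lambda_n}ng(t_0)-Arn^{-0.42}.\tag{6}$$
Note that $|\lambda_n|/n\le CI_nb^3$. If all break points of $g$ are knots, then (6) applies to both $g$ and $-g$.

### A.4 Smooth functionals

**Lemma 5.** *W.h.p., every $\psi$ on $\mathcal T$ satisfies $|\int\psi e|\le C\,TV(\psi)\,\eta^{1/2}n^{-2/5}\log^2n$.*

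*Proof. Step 1: testing $\mathcal Le$.* Let $u$ be supported in $D$ with $TV(u)\le1$, and put $s=n^{-1/200}$. Set $u$ to zero within $3s$ of $\partial D$ and convolve with $K_s$. The result $h$ satisfies $\|h-u\|_2\le Cs^{1/2}$ and $|h''|\le Cs^{-2}$.

Let $g$ interpolate $h/F_0$ linearly at the knots. By Lemma 3(a), $g$ is supported in $D$, $\|Fg-h\|_\infty\prec s^{-2}n^{-2/7}$, and $TV((Fg)')\prec s^{-2}$. Apply (6) to $\pm g$, and use Lemmas 3(c) and 4(a). W.h.p., uniformly in $u$,
$$\Big|\int u\,\mathcal Le\Big|\prec(s^{1/2}+s^{-2}n^{-2/7})n^{-2/5}+s^{-2}n^{-0.42}\prec n^{-2/5-1/400}.\tag{7}$$

*Step 2: a barrier.* Put $\Phi=F_0(1-F_0)$. For almost every $x$, the masses of $\nu_x$ to the left and right of $x$ both equal the intensity of inspections at $x$. This intensity is at least $c$ by (A2). Expanding the quadratic $\Phi$ around $F_0(x)$, the linear term therefore cancels, and
$$\mathcal L\Phi(x)=\int|F_0(x)-F_0(y)|\,\nu_x(dy)\ge c.\tag{8}$$
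For the lower bound, use the mass to the right of $x$ if $F_0(x)\le1/2$, and to the left otherwise. This mass cannot concentrate near $x$ because $k$ is bounded, and $F_0$ is strictly increasing on $\mathcal T$.

Log-concavity also gives
$$\Phi(x)/p_0(x,y)\le C/|x-y|\qquad(x,y\in\mathcal T).\tag{9}$$
Indeed, $F_0(x)/p_0\le1+1/|\phi_0(x)-\phi_0(y)|$, while
$$\frac{|\phi_0(x)-\phi_0(y)|}{|x-y|}\ge\frac{\phi_0(t_++1)-\phi_0(x)}{t_++1-x}\ge c\{1-F_0(x)\}.$$
The last step holds because either $F_0(t_+)=1$ or $F_0(t_++1)>F_0(t_+)$.

*Step 3: the dual equation.* Let $w_n=w\,\mathbb 1(|x-y|>1/n)$ and $d_n(x)=\int_{|x-y|>1/n}\nu_x(dy)/p_0$. On $L^\infty(D)$, define
$$\mathcal Au(x)=d_n(x)u(x)-\int_Dw_n(x,y)u(y)\,dy.$$
Since $|\Delta\Phi|\le p_0$ and $\Phi\ge0$, (8) gives $\mathcal A\Phi\ge c$.

Write $\mathcal A=d_n(\mathrm{Id}-\mathcal K)$. The operator $\mathcal K$ is positive, and $\mathcal K\Phi\le(1-c/\sup_Dd_n)\Phi$. The Neumann series converges, so $\mathcal A$ has a positive inverse. Consequently
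$$|\mathcal A^{-1}\psi|\le C\|\psi\|_\infty\Phi,\qquad\|\mathcal A^{-1}\psi\|_1\le C\|\psi\|_1.\tag{10}$$
The second bound follows from the first because $\mathcal A$ is symmetric.

Let $TV(\psi)\le1$, put $\psi_D=\psi\mathbb 1_D$, and let $u=\mathcal A^{-1}\psi_D$, extended by zero. We claim that $u$ has a version with $TV(u)\prec1$.

For each $t\neq0$, the function $x\mapsto\mathbb 1_D(x)w(x,x+t)$ has variation $\prec1/|t|$. This follows from (A2) and two observations. If $|t|\le\eta/2$, then $p_0(x,x+t)/|t|$ is a moving average of $f_0$ over part of $D'$. If $|t|>\eta/2$, then $p_0(x,x+t)$ has bounded variation and reciprocal $\prec1$ on $D$. Integrating over $|t|>1/n$ and adding the two atoms gives $TV(d_n\mathbb 1_D)\prec1$.

Extend $\mathcal A$ as the identity outside $D$, and let a subscript $z$ denote translation of all arguments by $z$. The preceding bounds give $\|(\mathcal A_z-\mathcal A)u_z\|_1\prec|z|\,\|u\|_\infty$. Since
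$$\mathcal A(u_z-u)=(\psi_D)_z-\psi_D-(\mathcal A_z-\mathcal A)u_z,$$
(10) yields $\|u_z-u\|_1\prec|z|$ for all $z$. This proves the claim.

*Step 4: conclusion.* By symmetry of $w_n$,
$$\int_D\psi e=\int_Du\,\mathcal Le+O(1/n)+\int_{\mathcal T\setminus D}e(y)\int_Du(x)w_n(x,y)\,dx\,dy.$$
The first term is controlled by (7). By (9) and (10), the inner integral in the last term is $O(\log n)$. Finally, $\int_{\mathcal T\setminus D}|e|\le C\eta^{1/2}\delta_n$. ∎

### A.5 Removing the coupling

Put $U_j=[t_0-10jr_0,\ t_0+10jr_0]$.

**Lemma 6.** *W.h.p. the following holds for all $1\le j\le\log n$ and $b\le\ell\le n^{-1/8}$. Suppose $|\varepsilon|\le a\ell^2$ on $U_{j+1}$. Then, for $b\le r\le r_0$ and every admissible $g\in\mathcal H_r$ supported within $r_0$ of $U_j$,*
$$I(\ell)F_0(t_0)^2\int g\varepsilon\ge Z_n(Fg)+\frac{\lambda_n}ng(t_0)-CrI_n\ell^2(\log n)^{-4/9}.\tag{11}$$

*Proof.* We show that, within $r_0$ of $U_j$,
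$$\mathcal Le=I(\ell)e+O\big(I_n\ell^2(\log n)^{-4/9}\big).\tag{12}$$
Then (11) follows from (6), since $Fg\in C\mathcal H_r$ and $Fe=F_0(t_0)^2\varepsilon+O(\ell^2r_0\log n)$ there.

By (F1) and (F2), within $9r_0$ of $U_j$ we have $|e|\le C\ell^2$ and $|e'|\le C\ell$, and consecutive knots are at most $C\ell$ apart. Define
$$\mathcal L_0e(x)=\int_{|z|<r_0}\frac{e(x)-e(x+z)}{|z|}\,dz.$$
For $x$ within $3r_0$ of $U_j$, the integrand has $L^1$ norm $O(\ell^2\log n)$. For such $x$ we have three estimates.

- For $|z|<r_0$, (A3) gives $w(x,x+z)=\{\kappa+O(r_0\log n)\}/|z|$.
- Also by (A3), $\int_{|y-x|>r_0}\nu_x(dy)/p_0=I(r_0)+O(|x-t_0|\log n)$. To see this, compare $w(x,x+z)$ with $w(t_0,t_0+z)$ for $|z|$ below a small constant, and use the total variation bound elsewhere.
- The function $y\mapsto w(x,y)\mathbb 1(|y-x|>r_0)$ has variation $O(1/r_0)$. By Lemma 5, its integral against $e$ is $O(b^2/\log n)$.

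Together they give
$$\mathcal Le(x)=\kappa\mathcal L_0e(x)+I(r_0)e(x)+O(\ell^2/\log n).\tag{13}$$
If $\kappa=0$, this proves (12).

Suppose $\kappa>0$, and let $\omega_r(z)=|z|^{-1}\mathbb 1(r<|z|<r_0)$. Splitting $\mathcal L_0$ at $|z|=\ell$ gives
$$\mathcal Le=I(\ell)e-\kappa\,\omega_\ell*e+O(\ell^2).\tag{14}$$
It remains to bound $\omega_\ell*e$. Fix $x$ within $r_0$ of $U_j$, put $r_1=\ell\log^4n$, and define
$$\alpha(r)=K_r*e(x),\qquad\beta(r)=\int_r^{r_0}\alpha(s)\,\frac{ds}s\qquad(r_1\le r\le r_0).$$

By Lemma 4(a), w.h.p. $|Z_n(h)|\le rb^2$ for all $b\log^4n\le r\le3r_0$ and all $h\in\mathcal H_r$ supported within $1/\log n$ of $t_0$. Indeed, the failure probability at a dyadic $r$ is at most $CI_n(b\log n/r)^{1/2}$, and these bounds sum to $O((\log n)^{-1/2})$.

Take $h=K((\cdot-x)/r)$, and let $g$ interpolate $h/F_0$ at the knots. Then $Fg\in C\mathcal H_{3r}$ and $\|Fg-h\|_\infty\le C/\log^4n$. By (13), $|\mathcal Le|\le C\ell^2\log n$ on their supports. Applying (6) to $\pm g$ therefore gives
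$$|K_r*\mathcal Le(x)|\le C\ell^2.\tag{15}$$

The following identities hold up to errors that are bounded in $L^1$ and supported in $[-2r_0,2r_0]$:
$$\mathcal L_0K_r\approx2\log(r_0/r)K_r-\omega_r*K_r,\qquad \omega_r*K_r\approx\omega_r\approx2\int_r^{r_0}K_s\,\frac{ds}s.\tag{16}$$
The first error is at most $2r\|K_r'\|_1$, and the second is at most $rTV(\omega_r)$. For the third, the last expression at $z$ equals $2|z|^{-1}\int_{|z|/r_0}^{|z|/r}K$. This is $O(1/r)$ for $|z|\le r$ and $1/|z|+O(1/r_0)$ for $r<|z|<r_0$.

Convolve (13) with $K_r$. Using (15), (16) and $I(r_0)=2\kappa\log(1/r_0)+O(1)$, we obtain
$$\log(1/r)\,\alpha(r)-\beta(r)=O(\ell^2).$$
Since $\beta'(r)=-\alpha(r)/r$, this says that
$$\Big|\frac d{dr}\,\frac{\beta(r)}{\log(1/r)}\Big|\le\frac{C\ell^2}{r\log^2(1/r)}.$$
Integrate from $r_1$ to $r_0$ and use $\beta(r_0)=0$. This gives
$$|\beta(r_1)|\le C\ell^2\,\frac{\log n}{\log(1/r_0)}\le C\ell^2(\log n)^{5/9}.$$
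By (16), $\omega_\ell*e(x)=2\beta(r_1)+O(\ell^2\log\log n)$. Substitution in (14) proves (12). ∎

### A.6 Tightness

**Lemma 7.** *There is an absolute constant $\delta_0>0$ with the following property. Let $v$ be concave on $[-4,4]$, and let $\chi$ satisfy $16\le-\chi''\le32$ and $|v-\chi|\le1$ there. Suppose that $\int g(v-\chi)\ge-\delta_0TV(g')$ for every $g$ admissible for $v$ and supported in $(-4,4)$. Then $|v-\chi|\le1/4$ on $[-2,2]$.*

*Proof.* Otherwise take counterexamples with $\delta_0\to0$, and subtract from both functions the tangent of $\chi$ at $0$. A subsequence converges locally uniformly on $(-4,4)$ to a pair $(v,\chi)$. In the limit, $\chi+8s^2$ is concave and $\sup_{[-2,2]}|v-\chi|\ge1/4$. By (F3), $\int g(v-\chi)\ge0$ for all admissible $g$. By (F2), $v$ has knots in both $(-4,-2)$ and $(2,4)$.

Suppose $v$ is affine between two knots $s_1<s_2$. Let $g$ be piecewise linear, equal to $-1$ at $s_1$ and $s_2$, to $1$ at their midpoint, and to $0$ outside $[s_1-t,s_2+t]$. Its slope increases only at $s_1$ and $s_2$, so it is admissible. Letting $t\downarrow0$ gives $\int_{s_1}^{s_2}g(v-\chi)\ge0$.

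On $[s_1,s_2]$, however, $g$ is orthogonal to affine functions and has positive integral against every strictly concave function. This is a contradiction. So every point of $[-2,2]$ is a knot, and all continuous piecewise linear functions supported there are admissible. Thus $v=\chi$ on $[-2,2]$, again a contradiction. ∎

**Lemma 8.** *For each fixed $\lambda$,*
$$\sup_{s:\ t_0+bs\in U_1}\frac{|\varepsilon(t_0+bs)|}{b^2(1+|s|)^{1/4}}=O_p(1).$$

*Proof.* Suppose the hypothesis of Lemma 6 holds. Let $x\in U_j$ and $b\le r\le\ell$, and suppose $[x-4r,x+4r]$ lies within $\rho$ of $t_0$. Apply Lemma 7 to $\hat\phi_\lambda(x+r\,\cdot)/(ar^2)$ and $\phi_0(x+r\,\cdot)/(ar^2)$. Since $I(\ell)\ge cI_n$, (11) shows that there is $\delta_1>0$ such that
$$N(8r,\rho)+(b/r)^3+(\ell/r)^2(\log n)^{-4/9}\le\delta_1\tag{17}$$
guarantees the implication
$$\sup_{|y-x|\le4r}|\varepsilon(y)|\le ar^2\quad\Longrightarrow\quad\sup_{|y-x|\le2r}|\varepsilon(y)|\le a(r/2)^2.\tag{18}$$

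Put $\ell_*=b(\log n)^{0.21}$. By Lemma 4(a), the sum of $EN(8r,1/\log n)$ over $r=2^i\ell_*\le n^{-1/8}$, $i\ge0$, is $O((\log n)^{-0.025})$. So w.h.p. (17) holds for all these $r$, with $\ell=r$. A bound $a\ell^2$ on $U_{j+1}$ then improves to $a(\ell/2)^2$ on $U_j$. Lemma 3(a) starts the iteration, and fewer than $\frac12\log n$ steps are needed. Thus, w.h.p.,
$$|\varepsilon|\le a\ell_*^2\quad\text{on }U_2.\tag{19}$$

Now keep $\ell=\ell_*$ and $j=1$. Since $0.42<4/9$, the last term in (17) tends to zero uniformly in $r\ge b$.

Fix a large $R$. For $q=1,2,4,\dots$ with $qb\le20r_0$, consider all centres $x\in U_1$ with $|x-t_0|\le qb$. Starting from (19), iterate (18) over $r=2^{-i}\ell_*\ge Rq^{1/8}b$, with $\rho=qb+8r$. The probability that (17) ever fails is at most
$$C\sum_q(Rq^{1/8})^{-5/2}\sqrt{\log(4q)}\le CR^{-5/2}.$$
Outside this event, $|\varepsilon(x)|\le aR^2q^{1/4}b^2$ for all these $q$ and $x$. If the range of $r$ is empty, this already follows from (19). ∎

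### A.7 Proofs of Lemma 1 and Theorems 1 and 2

**Convergence to solutions.** Define
$$v_{n,\lambda}(s)=\frac{\hat\phi_\lambda(t_0+bs)-\phi_0(t_0)-\phi_0'(t_0)bs}{ab^2}.$$
By Lemma 8 and concavity, these functions are tight for uniform convergence on each compact interval. Every weak limit satisfies $v(s)+12s^2=O(|s|^{1/4})$ almost surely.

Let $\mathcal G_j$ be the set of Lipschitz functions supported in $[-j,j]$ with $TV(g')\le j$. It is compact in the supremum norm. For $g\in\mathcal G_j$, put
$$g_n=g((\cdot-t_0)/b),\qquad W_n(g)=Z_n(g_n)/(c_0I_nb^3).$$

Consider $n\operatorname{Var}Z_n(g_n)=\int(\Delta g_n)^2p_0^{-1}\,d\nu$. Pairs at distance at most $2jb$ contribute $O(b(\kappa+b))=o(bI_n)$. Every other pair has at most one endpoint in the support, and by (A3) these pairs contribute $bI_n\{\int g^2+o(1)\}$. Hence $\operatorname{Var}W_n(g)\to\int g^2$. The summands of $W_n(g)$ are $O(b)$, so Lindeberg's theorem applies.

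If $g,\tilde g\in\mathcal G_j$ and $\|g-\tilde g\|_\infty\le\delta$, then $|\Delta(g_n-\tilde g_n)|^2\le C\delta\min\{1,|x-y|/b\}$. By (5), $\operatorname{Var}W_n(g-\tilde g)\le C\delta$. By (4), the expected supremum of $|W_n(g-\tilde g)|$ over such pairs is at most $C\delta^{1/4}+o(1)$. Thus $W_n$ converges weakly in $C(\mathcal G_j)$ to $g\mapsto\int g\,dW$.

Apply (11) with $\ell=\ell_*$ and divide by $I_nF_0(t_0)^2ab^3$. We have $I(\ell_*)/I_n\to1$ and $\lambda_n=\lambda nI_nF_0(t_0)^2ab^3$. Also $\{F-F_0(t_0)\}g_n\in o_p(1)\mathcal H_{2jb}$. Therefore
$$W_n(g)+\lambda g(0)\le\int g(s)\{v_{n,\lambda}(s)+12s^2\}\,ds+o_p(1),$$
uniformly over $g\in\mathcal G_j$ admissible for $v_{n,\lambda}$.

Take a subsequence along which $W_n$ and $v_{n,\lambda}$ converge jointly, for all $j$ and all $\lambda$ in a given countable set. The Skorokhod representation and (F3) show that each limit is a $\lambda$-solution. In particular, solutions exist.

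**Uniqueness and monotonicity.** Let $v$ be a $\lambda$-solution. By (F2), its knot gaps near a large $|s|$ are $O(|s|^{1/8})$. Choose a continuous function $\Gamma$ with distributional second derivative
$$\Gamma''=dW+\lambda\delta_0-(v+12s^2)\,ds.$$
Then (1) reads $\int\Gamma\,dg'\le0$.

Apply this to triangular functions whose feet are knots. It shows that $\Gamma$ lies above its chord between any two knots, with equality at intermediate knots. After subtracting an affine function, we have $\Gamma\ge0$ everywhere and $\Gamma=0$ at all knots. For $\lambda=0$, the function $Y+\Gamma$ has the defining properties of $H$, so $v=-H''$.

Let $v,\tilde v$ be solutions for $\lambda,\tilde\lambda$. Put $u=v-\tilde v$ and $G=\tilde\Gamma-\Gamma$. Then
$$G''=u-(\lambda-\tilde\lambda)\delta_0,\qquad G\,du'=\tilde\Gamma\,dv'+\Gamma\,d\tilde v'\le0.$$
Consequently $\Theta=G'u-Gu'$ satisfies
$$d\Theta\ge u^2\,ds-(\lambda-\tilde\lambda)u(0)\delta_0.$$

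We have $G\le0$ at knots of $v$ and $G\ge0$ at knots of $\tilde v$. So the zeros of $G$, and by Rolle's theorem those of $G'$, are $O(|s|^{1/8})$ apart. Since $u=O(|s|^{1/4})$, this gives $G'=O(|s|^{3/8})$ and $G=O(|s|^{1/2})$.

On each half-line, $\Theta$ is monotone and is the derivative of $G'^2-Gu=O(|s|^{3/4})$. Hence $\Theta(\pm\infty)=0$, and
$$\int(v-\tilde v)^2\le(\lambda-\tilde\lambda)\{v(0)-\tilde v(0)\}.\tag{20}$$
This proves uniqueness and the monotonicity of $\xi$. It also identifies all subsequential limits, so
$$(v_{n,\lambda})_{\lambda\in\mathbb Q}\xrightarrow{d}(v_\lambda)_{\lambda\in\mathbb Q}.\tag{21}$$

**Divergence of $\xi$.** Fix a path and suppose that $\xi(\lambda)$ stays bounded as $\lambda\to\infty$, or as $\lambda\to-\infty$. Put $\rho=|\lambda|^{1/4}$. By (20) with $\tilde\lambda=0$,
$$\|v_\lambda+12s^2\|_{L^2[-4\rho,4\rho]}=O(|\lambda|^{1/2})=o(\rho^{5/2}).$$
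Hence, for large $|\lambda|$, every subinterval of length $\rho$ contains a knot of $v_\lambda$.

Take a trapezoid $g$ of height one whose break points are knots in $\pm[\rho,2\rho]$ and $\pm[3\rho,4\rho]$. Both $\pm g$ are admissible, so (1) is an equality. This gives
$$|\lambda|\le C\rho^{1/2}|\lambda|^{1/2}+2\sup_{|s|\le4\rho}|W(s)|=o(|\lambda|),$$
a contradiction. Lemma 1 is proved. ∎

**Proof of Theorem 1.** For each $t$, the function $s\mapsto v_0(s+t)+24ts+12t^2$ is the $0$-solution for the shifted Brownian motion. So the probability that $v_0$ is not differentiable at $t$ does not depend on $t$. It is zero by Fubini's theorem. By (21) and concavity,
$$(v_{n,0}(0),v_{n,0}'(0))\xrightarrow{d}-(H''(0),H'''(0)).$$
The theorem follows from the expansions
$$\hat F_{lc}(t_0)-F_0(t_0)=c_0b^2v_{n,0}(0)+O_p(b^4),\qquad\hat f_{lc}(t_0)-f_0(t_0)=c_0b\,v_{n,0}'(0)+O_p(b^2).\qquad∎$$

**Proof of Theorem 2.** Take a smooth $\zeta$ supported in $(-1,1)$ with $\zeta(0)=1$. Put $\phi_1=\phi_0+\gamma b^2\zeta((\cdot-t_0)/b)$. For small $\gamma>0$, $F_1=\exp\phi_1$ belongs to the stated class, and $F_1-F_0\in C\gamma b^2\mathcal H_{2b}$.

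By (5), the chi-square divergence between the laws of one observation is at most $C\gamma^2b^5I_n\le C\gamma^2/n$. This divergence is the same whether or not all inspection times are recorded. For small $\gamma$, the two sample laws are therefore within total variation distance $1/2$. Since $F_1(t_0)-F_0(t_0)\ge c\gamma b^2$, Le Cam's two-point bound completes the proof. ∎

## B Appendix: Proofs for Section 3

**Proof of Theorem 3.** Define the profile log-likelihood
$$\pi_n(z)=\sup\{l(\phi):\phi\in\mathcal C,\ \phi(t_0)=\phi_0(t_0)+ab^2z\}-l(\hat\phi_{lc}).$$
It is concave because $l$ is concave. It is finite near $z=0$, since all multiples $t\phi_0$, $t>0$, have finite log-likelihood almost surely. Let
$$V_n(\lambda)=\sup_z\{\pi_n(z)+\lambda z\}.$$
Since $\pi_n$ has a supergradient at $0$,
$$\Lambda_n(F_0(t_0))=-2\pi_n(0)=-2\inf_\lambda V_n(\lambda).\tag{22}$$

The function $V_n$ is convex, and $V_n(0)=0$. The supremum defining $V_n(\lambda)$ is attained at $z=v_{n,\lambda}(0)$, so this value is a subgradient of $V_n$ at $\lambda$. Increments of $V_n$ therefore lie between the lower and upper Riemann sums of $\mu\mapsto v_{n,\mu}(0)$ over rational partitions. By (21), $V_n$ converges weakly, uniformly on compact sets, to $V(\lambda)=\int_0^\lambda\xi$.

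On the event $v_{n,-j}(0)<0<v_{n,j}(0)$, the infimum in (22) is attained in $[-j,j]$. By (21) and Lemma 1, the lower limit of the probability of this event tends to one as $j\to\infty$. Hence (22) converges in distribution to $-2\inf V=\mathbb D$.

By (20) and concavity, $\xi$ is continuous at $0$. So $\mathbb D>0$ whenever $v_0(0)\ne0$. If $v_0(0)=0$ almost surely, the shift invariance used for Theorem 1 would give $v_0(s)=-12s^2$. Then (1) would force $\int g\,dW=0$ for every triangular $g$, which is false. Thus $P(\mathbb D>0)>0$.

The confidence set is an interval because $\pi_n$ is concave. Moreover, $-2\pi_n(z)\le d$ implies
$$|z|\le d/2+\max\{V_n(1),V_n(-1)\}=O_p(1).$$
Its length is therefore $O_p(b^2)$. The coverage statement follows from weak convergence. ∎

**Proof of the Remark.** Nonnegative concave functions are log-concave, so Lemmas 2–4 apply to the concave class. Knots now refer to $F$. Their spacing follows from (F2) and the assumed bound on $F_0''$.

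Take $a=c_0=|F_0''(t_0)|/24$, tilt the likelihood by $\lambda_nF(t_0)$, and perturb $F$ to $F+tg$. Then (6) holds with $g$ in place of $Fg$. In Sections A.4–A.7, interpolate $h$ instead of $h/F_0$. Replace $Fg$, $\varepsilon$, $\hat\phi_\lambda$ and its comparison function $\phi_0$ by $g$, $e$, $\hat F_\lambda$ and $F_0$. Omit the factors $F_0(t_0)$. The barrier (8)–(9) and all estimates are unchanged.

Finally, $l$ is concave in $F$. The profile log-likelihood is finite near $F_0(t_0)$, as the functions $(1-t)F_0$ and $(1-t)F_0+t$ on $\mathcal T$ show. So the proof of Theorem 3 applies. ∎
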